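# A Threshold for Learning Global Quantum Channels in Diamond Norm with Local Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wild showed that local tomography determines the Choi state of a one-dimensional channel in trace norm when its conditional mutual information decays exponentially. They asked whether a similar guarantee holds in the diamond norm. We show that the answer is governed by a threshold. Let $\xi$ be the decay length of the conditional mutual information, and let $\zeta_-$ and $\zeta_+$ be the lengths over which an input qubit influences the outputs to its left and right. If $2\xi+\zeta_-+\zeta_+<1/\ln 2$, the same randomized single-qubit measurements determine the channel in diamond norm with polynomially many samples and in polynomial time. If any one of the three lengths reaches $1/\ln2$, exponentially many uses of the channel are necessary, even with adaptive coherent access. The constant $1/\ln2$ is therefore optimal. For arbitrary finite lengths, the protocol is accurate on all inputs whose local min-entropy density exceeds an explicit value. It learns a purification of the Choi state and teleports the input through it, removing each Pauli byproduct with a local unitary.

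## I. Introduction

A quantum device must work on inputs that were never used to calibrate it. The diamond norm measures its error on the worst such input. Learning an unstructured $n$-qubit channel in this norm takes exponentially many uses [1, 2]. Randomized single-qubit preparations and measurements are far cheaper [3], but they only reveal the action of the channel on small windows, averaged over the inputs elsewhere.

Liu and Wild [4] gave a condition under which these windows fix the global Choi state. If the conditional mutual information (CMI) of the Choi state decays exponentially along a chain, then $\mathrm{poly}(n,1/\varepsilon)$ samples reconstruct it to trace norm error $\varepsilon$. This is an average-case guarantee. Converting it to the diamond norm costs a factor $2^n$ in general. They removed this factor for Pauli channels and left the general question open.

We show that the factor can be removed when the decay is fast enough, and that it cannot be removed otherwise. A particular input pattern on $\ell$ sites has weight $2^{-\ell}$ in the Choi state. Correlations that decay more slowly than this leave room for behavior that only one pattern triggers. Correlations that decay sufficiently fast do not. Besides the CMI, we need to control how far an input qubit can signal. This second condition holds automatically for shallow noisy circuits and for local Lindbladian evolution over a fixed time. For those systems, the hypothesis of Ref. [4] with $\xi<1/\ln4\approx0.72$ already implies efficient learning in diamond norm. The output is an exactly trace-preserving channel, given as a circuit and as a matrix product operator (MPO).

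Several earlier results are close to ours. Recovery maps have been used to reconstruct states from their marginals [4–6], with guarantees in trace norm. Diamond norm guarantees are known for shallow unitary circuits [7] and for the generators of local Lindbladian dynamics [8]. We assume neither unitarity nor a generator, and we place no restriction on the Kraus rank or the noise strength.

Our construction combines gate teleportation [9] with the principle that the absence of signalling yields a local dilation [10]. It can be viewed as a counterpart, for noisy channels, of the sewing technique of Ref. [7]. The purification is assembled from Petz isometries [11], which we analyze by the resolvent method of Carlen and Vershynina [12] and Gao and Wilde [13]. Locality of canonical purifications of Markov states was also studied in Ref. [14]. Our lower bound combines a hidden parity, a known obstacle to learning states [15], with the Grover argument [16] used for logarithmic-depth unitaries in Ref. [7]. The main new step is Lemma 10, which shows that a local error that is rare in the Choi state stays rare under every global input.

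## II. Setting

Let $\Lambda$ be a channel on a chain of qubits labeled by $[n]=\{1,\dots,n\}$. Its normalized Choi state $J$ has an "in" qubit $X_i$ and an "out" qubit $Y_i$ at each site. A set of sites refers to both qubits unless we specify otherwise. Logarithms are natural.

We use the access model of Ref. [4]. Each shot prepares a random Pauli eigenstate on every qubit, applies $\Lambda$, and measures every qubit in a random Pauli basis. The preparation and the outcome form one *record*.

**Definition 1 (Exponentially decaying CMI).** The channel has Markov length $\xi>0$ with prefactor $a$ if, for all adjacent intervals $A<B<C$ with $B$ nonempty,
$$I_J(A:C\mid B)\le a\,e^{-|B|/\xi}.$$

Reference [4] imposes this bound on all ordered subsets. Our upper bounds need it only for intervals. Our hard instances satisfy it for all ordered subsets.

**Definition 2 (Exponentially decaying signalling).** For $u>0$, let
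$$H_k(u)=\{i\in[n]:\ k-\zeta_-u\le i\le k+\zeta_+u\}.$$
The channel has signalling lengths $\zeta_\pm\ge0$ with prefactor $a$ if, for all $k$ and $u$,
$$I_J\big(X_k:Y_{[n]\setminus H_k(u)}\mid X_{[n]\setminus\{k\}}\big)\le a\,e^{-u}.$$

Both conditions bound a CMI of the Choi state, so neither refers to worst-case inputs. We write $\mathcal C(a,\xi,\zeta_-,\zeta_+)$ for the class of channels satisfying both, and we set
$$\lambda=2\xi+\zeta_-+\zeta_+ .$$

To treat all values of $\lambda$ together, we interpolate between the Choi state and the worst input.

**Definition 3 (Restricted diamond norm).** Let $\kappa\in[0,\ln2]$. A pure state $\psi$ of the input qubits $Q$ and a reference $R$ is *$\kappa$-admissible* if its marginal $\rho_K$ on every interval $K$ of $Q$ satisfies
$$\|\rho_K\|_\infty\le 2\,e^{\kappa|K|}\,2^{-|K|}.$$
We define $\|\Lambda-\Lambda'\|_{\diamond,\kappa}$ as the supremum of $\|((\Lambda-\Lambda')\otimes\mathrm{id}_R)(\psi)\|_1$ over these states.

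At $\kappa=\ln2$ every state is admissible and we obtain the diamond norm. The maximally entangled state is always admissible, so each of these norms dominates the trace norm of the Choi state.

## III. Learning protocol

A channel can be applied by teleporting the input through its Choi state. A Bell measurement at site $k$ leaves a random Pauli operator $P$ in front of the channel, which usually cannot be undone on the output alone. We therefore teleport through a purification and undo $P$ on the output and the environment together.

For an operator $G$ on the chain, let $|G\rangle\!\rangle=\sum_{x,y}G_{xy}|x\rangle|y\rangle_E$, where $E_i$ is a copy of $X_iY_i$. The canonical purification of the Choi state is $\Psi=|\sqrt J\rangle\!\rangle$. We write $O_i=Y_iE_i$.

Let $N_k(u)$ be $H_k(u)$ extended by $\lceil\xi u\rceil$ sites on each side, within $[n]$. Given a width $w$, let $B_i=\{i-w,\dots,i-1\}\cap[n]$, and let $J_i$ be the marginal of $J$ on $B_i\cup\{i\}$. The Bell basis is $|\Phi_P\rangle=(\mathbb I\otimes P)|\Phi\rangle$, where $P$ ranges over the four Pauli matrices and $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$.

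**Algorithm 1.** *Input:* records, a width $w$, and a scale $u$. *Output:* a channel $\hat\Lambda$.

1. For each $i$, compute a full-rank state $\hat J_i$ that estimates $J_i$.
2. Set $\hat V_i=(\operatorname{tr}_i\hat J_i)^{-1/2}\hat J_i^{1/2}$, $\hat S=\hat V_1\hat V_2\cdots\hat V_n$, and $\hat\Psi=|\hat S\rangle\!\rangle$.
3. For each site $k$ and Pauli matrix $P$, find a unitary $\hat U_{k,P}$ on $O_{N_k(u)}$ that minimizes $\|(P_{X_k}\hat U_{k,P}-\mathbb I)\hat\Psi\|$. Take $\hat U_{k,\mathbb I}=\mathbb I$.
4. Return the following channel. Prepare $\hat\Psi$. For $k=1,\dots,n$ in order, measure $Q_kX_k$ in the Bell basis and apply $\hat U_{k,P}$ on outcome $P$. Output $Y$.

Step 3 is solved by a polar decomposition. Our main result bounds the error of $\hat\Lambda$.

**Theorem 1 (Diamond norm bound).** *Let $\Lambda\in\mathcal C(a,\xi,\zeta_-,\zeta_+)$ and $\kappa\in[0,\ln2]$, and suppose that*
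$$\gamma:=1-\kappa\lambda>0 .$$
*There is a constant $b\ge e$, depending only on $a,\xi,\zeta_\pm,\kappa$, with the following property. For $\varepsilon\in(0,1)$, set*
$$u=\frac2\gamma\ln\Big[\frac{bn}{\varepsilon}\ln\frac{bn}{\varepsilon}\Big],\qquad v=u+2\ln n,\qquad w=\lceil\xi v\rceil .$$
*If $\|\hat J_i-J_i\|_1\le e^{-v}$ for all $i$, then Algorithm 1 returns a channel with*
$$\|\hat\Lambda-\Lambda\|_{\diamond,\kappa}\le\varepsilon .$$
*In particular, if $\lambda<1/\ln2$, the choice $\kappa=\ln2$ gives $\|\hat\Lambda-\Lambda\|_\diamond\le\varepsilon$.*

The proof is in Appendix B. We first show that $\hat\Psi$ is close to $\Psi$ (Proposition 7). We then construct corrections on $N_k(u)$ whose error on $\Psi$ is about $e^{-u/2}$ (Lemma 8).

The difficulty is that the $k$th correction acts after $k-1$ true inputs have been teleported, and these could amplify its error by $e^{\kappa(k-1)/2}$. Lemma 10 shows that only the last $\lambda u+O(1)$ inputs matter. Teleporting any earlier input is nearly equivalent to a unitary on sites that the correction does not touch. The error per site is therefore about $e^{\kappa\lambda u/2}e^{-u/2}=e^{-\gamma u/2}$.

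The first step alone recovers the conclusion of Theorem 1 in Ref. [4], without Definition 2 and for every $\xi$. To leading order, it gives $\|\hat S\hat S^\dagger-J\|_1\le\varepsilon$ from windows of length $2\xi\ln(n/\varepsilon)$, compared with $8\xi\ln(n/\varepsilon)$ there. For $\gamma\ge1/3$, even the windows in our Theorem 1 are no longer than those of Ref. [4] to leading order, although we estimate them more precisely.

**Corollary 2 (End-to-end complexity).** *Under the assumptions of Theorem 1 on $\Lambda$ and $\kappa$, the bound $\|\hat\Lambda-\Lambda\|_{\diamond,\kappa}\le\varepsilon$ holds with probability at least $1-\delta$ using*
$$M=O\!\left(\Big[n^2\Big(\frac{bn}{\varepsilon}\ln\frac{bn}{\varepsilon}\Big)^{2/\gamma}\Big]^{2+\xi\ln100}\ln\frac{2n}\delta\right)$$
*records and $\mathrm{poly}(n,1/\varepsilon,\ln(1/\delta))$ arithmetic operations. The channel $\hat\Lambda$ is a circuit of $O(n)$ gates on $O(\ln(bn/\varepsilon))$ qubits each. It is also an MPO of bond dimension $\mathrm{poly}(n/\varepsilon)$.*

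The same argument compares the two norms directly. Within the class, the factor $2^n$ is replaced by a factor linear in $n$, at the cost of a fractional power.

**Corollary 3 (Choi distance controls diamond distance).** *Let $\Lambda,\Lambda'\in\mathcal C(a,\xi,\zeta_-,\zeta_+)$ with $\gamma>0$, and suppose $t=\|J(\Lambda)-J(\Lambda')\|_1\in(0,1]$. Then*
$$\|\Lambda-\Lambda'\|_{\diamond,\kappa}\le c\,n\,t^{\gamma/2}\sqrt{\ln(e/t)},$$
*where $c$ depends only on $a,\xi,\zeta_\pm,\kappa$.*

The next theorem shows that both the restriction on $\xi$ and the signalling condition are needed.

**Theorem 4 (Lower bound).** *Let $\kappa\in(0,\ln2]$, $\xi>0$, $a\ge3$, and $n\ge1/(\kappa\xi)$. Suppose that*
$$\kappa\max\{\xi,\zeta_-,\zeta_+\}\ge1 .$$
*Any algorithm that learns every channel in $\mathcal C(a,\xi,\zeta_-,\zeta_+)$ to error $\varepsilon<1/2$ in $\|\cdot\|_{\diamond,\kappa}$, with probability at least $2/3$, uses the channel at least*
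$$\tfrac1{12}\exp\big[\tfrac12\kappa\min\{1,\kappa\xi\}\,n\big]$$
*times. This holds even with entangled inputs, quantum memory, and adaptivity.*

In particular, the hypothesis of Ref. [4] alone does not permit efficient diamond norm learning for any $\xi>0$. The constant in the condition $\kappa\lambda<1$ is also optimal. Indeed, take $\zeta_-=0$. If $\kappa\zeta_+<1$, learning is efficient for all sufficiently small $\xi$. If $\kappa\zeta_+\ge1$, it is exponentially hard for every $\xi$.

We do not know whether the factor 2 multiplying $\xi$ in $\lambda$ is necessary. It can be removed for channels that read a classical input and have a strict light cone.

**Proposition 5 (Exact threshold for classical inputs).** *Fix $r\ge0$, $a\ge3$, and $\xi>0$. Consider the channels $\Lambda(\rho)=\sum_x\langle x|\rho|x\rangle\,\sigma^x$ that satisfy Definition 1 and for which the marginal of $\sigma^x$ on any interval depends only on the bits of $x$ within distance $r$ of that interval. If $\xi<1/\ln2$, they can be learned in diamond norm from $\mathrm{poly}(n,1/\varepsilon,\ln(1/\delta))$ records. If $\xi\ge1/\ln2$, learning them to error below $1/2$ takes $\Omega(2^{n/2})$ uses.*

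Corollary 2 is proved in Appendix C, Corollary 3 in Appendix B, and the last two results in Appendix D.

## IV. Applications

### A. Learning open-system dynamics

Consider evolution for a fixed time under a possibly time-dependent Lindbladian with bounded nearest-neighbor terms. We use the Lieb–Robinson bound of Ref. [17]. For every $\mu>0$ there is a constant $c$, independent of $n$, such that
$$\|[P_k,\Lambda^*(G)]\|_\infty\le c\,e^{-\mu r}\|G\|_\infty$$
for every Pauli matrix $P_k$ at site $k$ and every $G$ supported farther than $r$ from $k$. The operator $G$ may also act on an idle ancilla.

Now trace out of $J$ the outputs within distance $r$ of $k$. By the bound above, replacing $X_k$ with a maximally mixed qubit changes this state by at most $ce^{-\mu r}$ in trace norm. Continuity of the conditional entropy of a qubit [18] then bounds the corresponding CMI by $O(e^{-\mu r/2})$. Since $\mu$ is arbitrary, Definition 2 holds for all $\zeta_\pm>0$, with a prefactor independent of $n$.

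Theorem 1 therefore learns such dynamics in diamond norm whenever $\xi<1/\ln4$. The decay of the CMI remains an assumption here, as it is in Ref. [4].

### B. Learning noisy circuits

For a depth-$d$ circuit of nearest-neighbor channels, the CMI in Definition 2 is at most $2\ln2$. It vanishes once $H_k(u)$ contains all sites within distance $d$ of $k$. Again $\zeta_\pm$ can be arbitrarily small, and $\xi<1/\ln4$ suffices. For $\xi\ge1/\ln2$, the hard instances of Theorem 4 are themselves constant-depth circuits.

Both definitions can be verified for $\Lambda=\mathcal U_2\circ\mathcal N\circ\mathcal U_1$, where $\mathcal U_1$ and $\mathcal U_2$ are constant-depth unitary circuits. The noise $\mathcal N$ may be any product of single-qubit channels, or a Pauli channel whose errors form a Markov chain. In both cases $\Lambda$ has a strict light cone, and $J$ is a constant-depth unitary circuit applied to a product state or a classical Markov chain. Its CMI is then bounded and vanishes once $|B|$ exceeds a constant, so $\lambda$ can be taken arbitrarily small.

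When $\lambda$ is large, Theorem 1 still covers inputs with an extensive entropy deficit. For example, let $\mathcal D_p$ replace a qubit by the maximally mixed state with probability $p$. Every marginal of $\mathcal D_p^{\otimes n}(\rho)$ on an interval $K$ has operator norm at most $(1-p/2)^{|K|}$. Taking $\kappa=\ln(2-p)$ gives
$$\|(\hat\Lambda-\Lambda)\circ\mathcal D_p^{\otimes n}\|_\diamond\le\varepsilon\qquad\text{whenever }\lambda\ln(2-p)<1 .$$
Deriving this from a bound on the Choi state alone would cost a factor exponential in $n$.

## V. Discussion and outlook

Local tomography gives worst-case guarantees for a one-dimensional channel when its correlations decay sufficiently fast compared with the weight $2^{-\ell}$ of a single input pattern. When one of the decay lengths reaches $1/\ln2$, no efficient protocol gives such guarantees.

Our bounds do not determine the whole boundary between these regimes. For channels with quantum inputs and a strict light cone, the range $1/\ln4\le\xi<1/\ln2$ remains open. The factor 2 arises because our corrections extend over one Markov length on each side. A different choice of purification might avoid it.

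The positive result is specific to one dimension. On an $L\times L$ lattice, the hidden parity of Appendix D has every CMI bounded by $2^{-L^2}\ln2$. This is compatible with exponential decay in the distance at any rate, yet learning the channel takes $\Omega(2^{L^2/2})$ uses. Higher dimensions therefore require a different hypothesis.

## Appendix A: Definitions and notation

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the norm of a vector. Identity factors are left implicit. We abbreviate
$$f(u)=\sqrt{1+u}\;e^{-u/2}.$$

Vectorization satisfies $\||G\rangle\!\rangle\|=\|G\|_2$ and $(F\otimes F')|G\rangle\!\rangle=|FGF'^{\mathsf T}\rangle\!\rangle$. For states $\rho$ and $\sigma$ we use
$$\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1,\qquad \|\sqrt\rho-\sqrt\sigma\|_2^2\le D(\rho\|\sigma).\tag{A1}$$
The first is the Powers–Størmer inequality [19]. The second follows from $2-2\operatorname{tr}\sqrt\rho\sqrt\sigma\le-2\ln\operatorname{tr}\sqrt\rho\sqrt\sigma\le D(\rho\|\sigma)$, where the last step is monotonicity of the Petz–Rényi divergence in its order. We use strong subadditivity and the chain rule for the CMI freely.

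**Definition 4 (Extension operator).** An operator $V$ on $BC$ is an *extension operator from $B$ to $BC$* if $\operatorname{tr}_C VV^\dagger=\mathbb I_B$.

For such $V$ and any operator $G$ on $AB$,
$$\|GV\|_2^2=\operatorname{tr}\big(G^\dagger G\,VV^\dagger\big)=\|G\|_2^2,\tag{A2}$$
where the last norm is taken on $AB$. Consequently $|GV\rangle\!\rangle=\mathcal V|G\rangle\!\rangle$ for an isometry $\mathcal V$. It maps the environment copy of $B$ to $C$ together with the environment copy of $BC$, and it does not act on the physical systems $A$ and $B$.

The operators $\hat V_i$ in Algorithm 1 are extension operators from $B_i$ to $B_i\cup\{i\}$. Hence $\hat\Psi$ is a unit vector.

## Appendix B: Proof of Theorem 1

We begin with a recovery bound for square roots. Its proof follows the resolvent method of Refs. [12, 13], and we include it to obtain the form we need.

**Lemma 6 (Recovery of the square root).** *Let $\rho$ be a state on $ABC$ with $I(A:C\mid B)\le ae^{-u}$, where $u\ge0$, and let $d_C=\dim C$. There is an extension operator $V$ from $B$ to $BC$ such that $\sqrt{\rho_B}\,V=\sqrt{\rho_{BC}}$ and*
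$$\|\sqrt{\rho_{ABC}}-\sqrt{\rho_{AB}}\,V\|_2\le\Big(3+\tfrac12\sqrt{a(u+\ln d_C)}\Big)e^{-u/2}.$$

*Proof.* Assume first that $\rho$ has full rank, and take $V=\rho_B^{-1/2}\rho_{BC}^{1/2}$. Put
$$\rho_1=\rho_{ABC},\quad \rho_0=\rho_{BC},\quad \sigma_1=\rho_{AB}\otimes\mathbb I_C,\quad \sigma_0=\rho_B\otimes\mathbb I_C .$$
On the Hilbert–Schmidt spaces of $ABC$ ($j=1$) and $BC$ ($j=0$), define the positive operators $\Gamma_j(G)=\sigma_j^{-1}G\rho_j$ and the vectors $\Omega_j=\sigma_j^{1/2}$. The map $Z(G)=\sigma_1^{1/2}\sigma_0^{-1/2}G$ is an isometry. Taking the partial trace over $A$ gives $Z^\dagger\Gamma_1Z=\Gamma_0$. Moreover,
$$Z\Omega_0=\Omega_1,\qquad \Gamma_j^{1/2}\Omega_j=\rho_j^{1/2},\qquad \|\Omega_j\|^2=d_C .$$
Since $\rho_j\le d_C\sigma_j$, we also have $\|\Gamma_j\Omega_j\|^2=\operatorname{tr}(\rho_j\sigma_j^{-1}\rho_j)\le d_C$.

For $s>0$, let
$$r_s=(\Gamma_1+s)^{-1}\Omega_1-Z(\Gamma_0+s)^{-1}\Omega_0 .$$
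Expanding the inner product gives
$$\langle r_s,(\Gamma_1+s)r_s\rangle=\langle\Omega_1,(\Gamma_1+s)^{-1}\Omega_1\rangle-\langle\Omega_0,(\Gamma_0+s)^{-1}\Omega_0\rangle .$$

We have $\langle\Omega_j,\Gamma_j\ln\Gamma_j\,\Omega_j\rangle=\operatorname{tr}\rho_j(\ln\rho_j-\ln\sigma_j)$. The value for $j=1$ minus the value for $j=0$ is $I:=I(A:C\mid B)$. Insert
$$x\ln x=\int_0^\infty\Big(\frac{x}{1+s}-1+\frac{s}{x+s}\Big)ds .$$
The first two terms contribute equally for $j=0$ and $j=1$, so
$$I=\int_0^\infty s\,\langle r_s,(\Gamma_1+s)r_s\rangle\,ds\ \ge\ \int_0^\infty s^2\|r_s\|^2\,ds .\tag{B1}$$

Similarly, $\sqrt x=\frac1\pi\int_0^\infty s^{-1/2}\big(1-\frac s{x+s}\big)ds$ gives
$$\sqrt{\rho_{ABC}}-\sqrt{\rho_{AB}}\,V=\Gamma_1^{1/2}\Omega_1-Z\Gamma_0^{1/2}\Omega_0=-\frac1\pi\int_0^\infty s^{1/2}r_s\,ds .$$
The definition of $r_s$ yields $\|r_s\|\le2\sqrt{d_C}/s$. The identity
$$s\,r_s=Z\Gamma_0(\Gamma_0+s)^{-1}\Omega_0-\Gamma_1(\Gamma_1+s)^{-1}\Omega_1$$
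yields $\|r_s\|\le2\sqrt{d_C}/s^2$.

Fix $\tau\ge1$. Use the first bound for $s<1/\tau$ and the second for $s>\tau$. In between, use Cauchy–Schwarz and (B1). The result is
$$\|\sqrt{\rho_{ABC}}-\sqrt{\rho_{AB}}\,V\|_2\le\frac1\pi\Big(8\sqrt{d_C/\tau}+\sqrt{2I\ln\tau}\Big).\tag{B2}$$

For singular $\rho$, approximate it by full-rank states. Extension operators form a compact set, so a subsequence of the corresponding operators $V$ converges. Both (B2) and $\sqrt{\rho_B}V=\sqrt{\rho_{BC}}$ pass to the limit. Choosing $\tau=d_Ce^u$ completes the proof. ∎

This lemma controls the purification built in step 2. We state the result for general states, since Appendix D uses it again.

**Proposition 7 (Learning the purification).** *Let $\rho$ be a state on $n$ sites of dimension at most 4, and let $v\ge0$. Suppose that for all $i$,*
$$I_\rho(\{1,\dots,i-w-1\}:i\mid B_i)\le ae^{-v},\qquad\|\hat\rho_i-\rho_{B_i\cup\{i\}}\|_1\le e^{-v},$$
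*where $\hat\rho_i$ is a full-rank state. Let $\hat S$ be formed from the $\hat\rho_i$ as in step 2 of Algorithm 1. Then*
$$\|\hat S-\sqrt\rho\|_2\le(5+\sqrt a)\,n\,f(v).$$

*Proof.* Fix $i$ and write $B=B_i$, $C=\{i\}$. Lemma 6 gives an operator $V$ on $BC$ with
$$\|\sqrt{\rho_{[i]}}-\sqrt{\rho_{[i-1]}}\,V\|_2\le(3+\sqrt a)f(v).$$
Because $V-\hat V_i$ acts only on $BC$, we have $\|\sqrt{\rho_{[i-1]}}(V-\hat V_i)\|_2=\|\sqrt{\rho_B}(V-\hat V_i)\|_2$. Furthermore,
$$\sqrt{\rho_B}\,(V-\hat V_i)=\big(\sqrt{\rho_{BC}}-\sqrt{\hat\rho_i}\big)+\big(\sqrt{\operatorname{tr}_i\hat\rho_i}-\sqrt{\rho_B}\big)\hat V_i .$$
By (A1) and (A2), this has norm at most $2e^{-v/2}$. Hence
$$\|\sqrt{\rho_{[i]}}-\sqrt{\rho_{[i-1]}}\,\hat V_i\|_2\le(5+\sqrt a)f(v).$$
With $\rho_{[0]}=1$, we have the telescoping sum
$$\sqrt\rho-\hat S=\sum_{i=1}^n\big(\sqrt{\rho_{[i]}}-\sqrt{\rho_{[i-1]}}\,\hat V_i\big)\hat V_{i+1}\cdots\hat V_n .$$
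By (A2), the trailing factors preserve the norm of each term. ∎

From now on, $\Lambda\in\mathcal C(a,\xi,\zeta_-,\zeta_+)$. We next show that a Pauli operator on one "in" qubit can be undone locally.

**Lemma 8 (Local corrections).** *For every site $k$, Pauli matrix $P$, and $u>0$, there is a unitary $U_{k,P}(u)$ on $O_{N_k(u)}$ such that*
$$\|(P_{X_k}U_{k,P}(u)-\mathbb I)\Psi\|\le c_0f(u),$$
*where $c_0=6+2\sqrt a+\sqrt{2a(1+\zeta_-+\zeta_+)}$. For $P=\mathbb I$ we may take $U_{k,P}(u)=\mathbb I$.*

*Proof.* Write $H=H_k(u)$. Split the chain into consecutive intervals $A,B_L,H,B_R,C$ with $N_k(u)=B_LHB_R$. The chain rule gives
$$\begin{aligned}I(AC:Y_H\mid B_LX_HB_R)&\le I(AC:H\mid B_LB_R)\\&= I(A:H\mid B_LB_R)+I(C:H\mid AB_LB_R)\\&\le I(A:HB_R\mid B_L)+I(AB_LH:C\mid B_R).\end{aligned}$$
If $A$ is empty, the first term vanishes. Otherwise $|B_L|\ge\xi u$, and Definition 1 bounds it by $ae^{-u}$. The same holds for the second term.

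Let $\omega=\operatorname{tr}_{Y_H}J$. Apply Lemma 6 with prefactor $2a$, with $Y_H$ as the added system and $B_LX_HB_R$ as the conditioning system. Since $|H|\le1+(\zeta_-+\zeta_+)u$, we obtain an isometry $\mathcal V$ with
$$\big\|\Psi-\mathcal V|\sqrt\omega\rangle\!\rangle\big\|\le\Big(3+\tfrac12\sqrt{2a(1+\zeta_-+\zeta_+)}\Big)f(u).\tag{B3}$$
It maps the environment copy of $B_LX_HB_R$ into $Y_HE_{N_k(u)}$.

Let $\omega'=\frac12\mathbb I_{X_k}\otimes\operatorname{tr}_{X_k}\omega$. The "in" qubits are jointly maximally mixed, so $D(\omega\|\omega')$ equals the CMI in Definition 2. The operator $\sqrt{\omega'}$ commutes with $P_{X_k}$. Therefore (A1) gives
$$\|P_{X_k}\sqrt\omega\,P_{X_k}-\sqrt\omega\|_2\le2\sqrt a\,e^{-u/2}.\tag{B4}$$

Define the unitary
$$U_{k,P}(u)=\mathcal VP^{\mathsf T}\mathcal V^\dagger+\mathbb I-\mathcal V\mathcal V^\dagger,$$
where $P^{\mathsf T}$ acts on the environment copy of $X_k$. Since $\mathcal V$ does not act on $X_k$ itself,
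$$P_{X_k}U_{k,P}(u)\,\mathcal V|\sqrt\omega\rangle\!\rangle=\mathcal V|P_{X_k}\sqrt\omega P_{X_k}\rangle\!\rangle .$$
Applying (B3) twice and (B4) once proves the claim. ∎

We now introduce the true input. Fix a $\kappa$-admissible state $\psi$ on $QR$. For an interval $K$, define
$$\Pi_K=\prod_{k\in K}2\langle\Phi|_{Q_kX_k},\qquad\Psi_K=\Pi_K(\psi\otimes\Psi).$$
The vector $\Psi_K$ describes teleportation of the inputs in $K$ with no byproducts. In particular, the marginal of $\Psi_{[n]}$ on $YR$ is $(\Lambda\otimes\mathrm{id})(\psi)$.

Given unitaries $U_P$ on the $O$ registers, the coherent version of a teleportation step at site $k$ is the unitary
$$W=\sum_P|\Phi_P\rangle\langle\Phi_P|_{Q_kX_k}\otimes U_P .$$
We write $\chi=\frac12\sum_P|\Phi_P\rangle$, which is a unit vector on $Q_kX_k$.

**Lemma 9 (Teleportation estimates).** *(i) If $\Delta$ acts on $XO$ and trivially on $X_K$, then*
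$$\|\Delta\Psi_K\|\le\sqrt2\,e^{\kappa|K|/2}\,\|\Delta\Psi\| .$$
*(ii) If $k\notin K$ is adjacent to $K$, or $K$ is empty, then*
$$\|W\Psi_K-\chi\otimes\Psi_{K\cup\{k\}}\|^2\le\sum_P\|(P_{X_k}U_P-\mathbb I)\Psi_K\|^2 .$$

*Proof.* (i) Let $\phi=\Delta\Psi$, and let $\phi_{X_K}$ be its unnormalized marginal on $X_K$. Then $\Delta\Psi_K=\Pi_K(\psi\otimes\phi)$, and
$$\|\Pi_K(\psi\otimes\phi)\|^2=2^{|K|}\operatorname{tr}\big(\rho_K^{\mathsf T}\phi_{X_K}\big)\le2e^{\kappa|K|}\|\phi\|^2 .$$

(ii) The difference equals $\sum_P|\Phi_P\rangle\otimes\langle\Phi|(P_{X_k}U_P-\mathbb I)\Psi_K$. The terms are orthogonal, and $\langle\Phi|$ is a contraction. ∎

Part (i) is too weak when $K$ is long. The following lemma replaces $|K|$ by a length of order $u$.

**Lemma 10 (Distant inputs do not amplify local errors).** *Suppose $\gamma=1-\kappa\lambda>0$ and $u>0$. Let $\Delta$ act on $X_kO_{N_k(u)}$ with $\|\Delta\|_\infty\le2$. Then*
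$$\|\Delta\Psi_{[k-1]}\|\le e^{\kappa\lambda u/2}\big(3\|\Delta\Psi\|+c_1f(u)\big),$$
*where*
$$c_1=8c_0\sum_{j\ge0}\sqrt{1+(j+1)/\lambda}\;e^{-\gamma j/(2\lambda)}<\infty .$$

*Proof.* For $0\le\ell\le k-1$, let $K_\ell=\{k-\ell,\dots,k-1\}$. Set $L=\lceil\lambda u\rceil+1$. Since $e^\kappa\le2$, Lemma 9(i) gives
$$\|\Delta\Psi_{K_\ell}\|\le3e^{\kappa\lambda u/2}\|\Delta\Psi\|\qquad\text{for }\ell\le L.\tag{B5}$$
This proves the lemma if $k-1\le L$.

Now let $L\le\ell\le k-2$. Put $i=k-\ell-1$ and $u_\ell=(\ell-1)/\lambda$, so that $u_\ell\ge u$. Every site of $N_i(u_\ell)$ is smaller than $i+(\xi+\zeta_+)u_\ell+1$. Every site of $N_k(u)$ is larger than $k-(\xi+\zeta_-)u-1$. These sets are disjoint because
$$(\xi+\zeta_+)u_\ell+(\xi+\zeta_-)u\le\lambda u_\ell=\ell-1 .$$

Let $W$ be the teleportation step at site $i$ with the corrections $U_{i,P}(u_\ell)$ of Lemma 8. It is a unitary that commutes with $\Delta$. Only the three nontrivial Pauli matrices contribute to Lemma 9(ii). Lemmas 8 and 9 thus give
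$$\begin{aligned}e_\ell:=\|W\Psi_{K_\ell}-\chi\otimes\Psi_{K_{\ell+1}}\|&\le\sqrt6\,e^{\kappa\ell/2}c_0f(u_\ell)\\&\le4c_0\sqrt{1+u_\ell}\;e^{-\gamma u_\ell/2},\end{aligned}$$
where we used $\ell=\lambda u_\ell+1$. It follows that
$$\|\Delta\Psi_{K_{\ell+1}}\|\le\|\Delta W\Psi_{K_\ell}\|+2e_\ell=\|\Delta\Psi_{K_\ell}\|+2e_\ell .\tag{B6}$$

For $\ell=L+j$, we have $u+j/\lambda\le u_\ell\le u+(j+1)/\lambda$. Therefore
$$2\sum_{\ell\ge L}e_\ell\le c_1\sqrt{1+u}\,e^{-\gamma u/2}=c_1e^{\kappa\lambda u/2}f(u).$$
Iterating (B6) from $\ell=L$ and using (B5) completes the proof. ∎

We can now bound the error of steps 3 and 4 for any approximate purification.

**Proposition 11.** *Suppose $\gamma>0$ and $u>0$. Let $\hat\Psi$ be any unit vector on $XYE$, and let $\beta=\|\hat\Psi-\Psi\|$. The channel obtained from $\hat\Psi$ by steps 3 and 4 of Algorithm 1 satisfies*
$$\|\hat\Lambda-\Lambda\|_{\diamond,\kappa}\le c_2\,n\,e^{\kappa\lambda u/2}\big(\beta+f(u)\big),$$
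*where $c_2=44+4(3c_0+c_1)$.*

*Proof.* Let $\hat\Delta=P_{X_k}\hat U_{k,P}-\mathbb I$ and $\Delta=P_{X_k}U_{k,P}(u)-\mathbb I$. Both have operator norm at most 2. By the optimality of $\hat U_{k,P}$,
$$\|\hat\Delta\Psi\|\le\|\hat\Delta\hat\Psi\|+2\beta\le\|\Delta\hat\Psi\|+2\beta\le c_0f(u)+4\beta .$$

Let $\hat W_k$ be the coherent teleportation step with corrections $\hat U_{k,P}$. Lemmas 9(ii) and 10 give
$$\|\hat W_k\Psi_{[k-1]}-\chi\otimes\Psi_{[k]}\|\le\sqrt3\,e^{\kappa\lambda u/2}\big(12\beta+(3c_0+c_1)f(u)\big).$$
Each $\hat W_k$ is unitary, so the errors add:
$$\|\hat W_n\cdots\hat W_1(\psi\otimes\hat\Psi)-\chi^{\otimes n}\otimes\Psi_{[n]}\|\le\beta+\sqrt3\,n\,e^{\kappa\lambda u/2}\big(12\beta+(3c_0+c_1)f(u)\big).$$

The two vectors on the left are unit vectors. Their marginals on $YR$ are $(\hat\Lambda\otimes\mathrm{id})(\psi)$ and $(\Lambda\otimes\mathrm{id})(\psi)$. The trace norm distance between these marginals is at most twice the distance between the vectors. Taking the supremum over admissible $\psi$ proves the claim. ∎

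*Proof of Theorem 1.* Since $w\ge\xi v$, Proposition 7 applies to $J$ and gives
$$\beta\le(5+\sqrt a)\,nf(v)=(5+\sqrt a)\sqrt{1+v}\,e^{-u/2}.$$
Put $z=bn/\varepsilon$, so that $e^{-\gamma u/2}=1/(z\ln z)$. Proposition 11 yields
$$\|\hat\Lambda-\Lambda\|_{\diamond,\kappa}\le c_2(6+\sqrt a)\,\frac{n\sqrt{1+v}}{z\ln z}.$$
For $b\ge e$, we have $\ln z\ge1$ and $1+v\le(7/\gamma)\ln z$. The choice $b=c_2(6+\sqrt a)\sqrt{7/\gamma}$ makes the right-hand side at most $\varepsilon$. ∎

*Proof of Corollary 3.* Construct $\hat\Lambda$ from $\hat\Psi=|\sqrt{J(\Lambda)}\rangle\!\rangle$ with $u=\ln(e/t)\ge1$. Proposition 11 applies both to $\Lambda$ and to $\Lambda'$, with $\beta\le\sqrt t$ by (A1). We have $\sqrt t+f(u)\le4\sqrt u\,e^{-u/2}$ and $e^{-\gamma u/2}\le t^{\gamma/2}$. The triangle inequality gives the claim with $c=8c_2$. ∎

## Appendix C: Sample complexity

### 1. Local estimates

We use the process shadow of Ref. [3]. On a window of $m$ sites, a record with prepared states $\phi_j^{\rm in}$ and observed states $\phi_j^{\rm out}$ gives the operator
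$$\bigotimes_j(3\phi_j^{\rm in}-\mathbb I)^{\mathsf T}\otimes(3\phi_j^{\rm out}-\mathbb I).$$
Its expectation is the reduced Choi state. Each of its $2m$ factors has eigenvalues $2$ and $-1$, so its Hilbert–Schmidt norm is $5^m$.

The mean of $M$ such operators has expected Hilbert–Schmidt error at most $5^m/\sqrt M$. Changing one record changes this error by at most $2\cdot5^m/M$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ the error on each of $n$ windows is at most
$$5^m\big(1+\sqrt{2\ln(n/\delta)}\big)/\sqrt M .$$

Project each mean onto the set of states in Hilbert–Schmidt norm. This does not increase the error. Passing to the trace norm costs a factor $2^m$. Finally, mix in the maximally mixed state with weight $\eta/4$, which ensures full rank and adds at most $\eta/2$. All estimates then have trace norm error at most $\eta$, provided
$$M\ge4\cdot100^m\,\eta^{-2}\big(1+\sqrt{2\ln(n/\delta)}\big)^2 .\tag{C1}$$

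### 2. Proof of Corollary 2

Insert $m=w+1\le\xi v+2$ and $\eta=e^{-v}$ into (C1). Since $e^v=n^2(z\ln z)^{2/\gamma}$ with $z=bn/\varepsilon$, this gives the stated number of records.

By Appendix A, $\hat\Psi$ is prepared by $n$ isometries, each acting on at most $w+1$ consecutive sites, applied from left to right. The gates that cross a given cut are consecutive and together act on $O(w)$ sites. Hence $\hat\Psi$ is a matrix product state of bond dimension $e^{O(w)}$.

Step 3 maximizes $\operatorname{Re}\operatorname{tr}(\hat U G)$ over unitaries, where $G$ is the partial trace of $P_{X_k}|\hat\Psi\rangle\langle\hat\Psi|$ onto $O_{N_k(u)}$. Contracting the matrix product state computes $G$ in $n\,e^{O(w+u)}$ operations. The polar decomposition of $G$ gives the maximizer.

The gates $\hat W_k$ form a second staircase, of width $O(u)$. Thus $\hat\Lambda$ is an MPO of bond dimension $e^{O(w+u)}$. Both $w$ and $u$ are $O(\ln z)$. ∎

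## Appendix D: Limits on diamond norm learning

### 1. Proof of Theorem 4

By reflection, we may assume that $\kappa\xi\ge1$ or $\kappa\zeta_+\ge1$.

*Construction.* Put $\theta=\kappa/\ln2$ and
$$T=\{i\in[n]:\lfloor\theta i\rfloor>\lfloor\theta(i-1)\rfloor\}.$$
For every interval $K$, the size of $T\cap K$ differs from $\theta|K|$ by less than 1.

Let $\ell=\lfloor\min\{1,\kappa\xi\}n\rfloor\ge1$ and $m=n-\ell$. We call $[m]$ the head and the last $\ell$ sites the tail. If $\kappa\xi\ge1$, the head is empty. Let $T'$ be the part of $T$ in the tail.

All our channels measure the input in the computational basis, obtaining $x$, and output a classical string $y$. Set $y_0=1$. In the head,
$$y_i=\begin{cases}y_{i-1}x_i,&i\in T,\\ y_{i-1},&i\notin T.\end{cases}$$
The channel $\Lambda_\star$ outputs uniformly random bits in the tail. For $s\in\{0,1\}^{T'}$, the channel $\Lambda_s$ does the same unless $y_m=1$ and $x_{T'}=s$. In that case, its tail is a uniformly random string of even parity.

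When the head is empty, $\Lambda_s$ is a constant-depth circuit. Draw uniform bits $h_1,\dots,h_{n-1}$, set $h_0=h_n=0$, and output $y_i=h_{i-1}\oplus h_i$. Replace $y_i$ by a fresh random bit if $i\in T$ and $x_i\ne s_i$.

The Choi states are classical distributions $p_\star$ and $p_s$ with $x$ uniform, and
$$D(p_s\|p_\star)=2^{-|T|}\ln2\le2e^{-\kappa n}.\tag{D1}$$

*Decay of the CMI.* Let $A<B<C$ be arbitrary ordered subsets. Under each distribution, the head sites followed by the tail, regarded as one variable, form a Markov chain. There are three cases.

- If $B$ contains a head site, then $I(A:C\mid B)=0$.
- If $B$ is empty and $C$ contains a head site, then $I(A:C)=I(A:\min C)\le\ln4$.
- Otherwise $B$ and $C$ lie in the tail, so $|B|\le\kappa\xi n$. Under $p_\star$, $C$ is independent of $AB$, so the CMI vanishes. Under $p_s$, (D1) gives
$$I(A:C\mid B)\le I(AB:C)\le D(p_s\|p_\star)\le2e^{-|B|/\xi}.$$

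*Decay of signalling.* Let $H=H_k(u)$. Suppose first that $H$ contains a tail site. The head outputs outside $H$ then lie to the left of $k$ and do not depend on $x_k$. The tail outputs outside $H$ form a proper subset of the tail, so they are uniform for every $x$. The CMI in Definition 2 is zero.

Otherwise $H$ lies in the head. The head is then nonempty, so $\kappa\zeta_+\ge1$. Let $h=\max H$, which satisfies $h\ge\zeta_+u$. The outputs outside $H$ depend on $x_k$ only through $y_h$. This bit is independent of $x_k$ unless all other bits of $x$ in $T\cap[h]$ equal 1. That event has probability at most $4e^{-\kappa h}\le4e^{-u}$. The CMI is therefore at most $4\ln2\,e^{-u}\le3e^{-u}$.

Thus all the channels belong to $\mathcal C(a,\xi,\zeta_-,\zeta_+)$.

*Separation.* Take the input that equals 1 on $T\cap[m]$, equals $s$ on $T'$, and is maximally mixed elsewhere. Its marginal on an interval $K$ has operator norm $2^{|T\cap K|-|K|}$, so its purification is $\kappa$-admissible. On this input, the outputs of $\Lambda_s$ and $\Lambda_\star$ are at trace norm distance 1.

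A learner with error $\varepsilon<1/2$ therefore yields a test that accepts $\Lambda_\star$ with probability at least $2/3$ and each $\Lambda_s$ with probability at most $1/3$.

*Query bound.* We apply the hybrid argument of Ref. [16]. Dilate each channel by the isometry
$$|x\rangle\mapsto\sum_y\sqrt{p(y|x)}\,|y\rangle|x,y\rangle .$$
The dilations of $\Lambda_s$ and $\Lambda_\star$ agree on the kernel of the projector $\pi_s$ onto $x_{T'}=s$.

Purify a test that makes $M$ queries. Let $\phi^{(j)}$ be its state before query $j$ when the channel is $\Lambda_\star$, and let $\phi_s$ and $\phi_\star$ be the final states. Replacing the queries one at a time gives
$$\tfrac13\le\|\phi_s-\phi_\star\|\le2\sum_{j=1}^M\|\pi_s\phi^{(j)}\| .$$
Square this inequality, apply Cauchy–Schwarz, and sum over $s$ using $\sum_s\pi_s=\mathbb I$. This gives $2^{|T'|}/9\le4M^2$. Finally,
$$2^{|T'|}\ge\tfrac12e^{\kappa\ell}\ge\tfrac14e^{\kappa\min\{1,\kappa\xi\}n},$$
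which proves the theorem. ∎

### 2. Proof of Proposition 5

For $\xi\ge1/\ln2$, use the construction above with $\kappa=\ln2$. The head is empty, and the channels have the required form with $r=0$. They need $\Omega(2^{n/2})$ uses.

Now suppose $g:=1/\xi-\ln2>0$. Let $h<i-1$, and let $K=\{h+1,\dots,i-1\}$. Averaging over uniform $x$ gives
$$\begin{aligned}\mathbb E_x\,I_{\sigma^x}(h:i\mid K)&=I_J(Y_h:Y_i\mid Y_KX)\\&\le I_J([h]:\{i,\dots,n\}\mid K)\le ae^{-|K|/\xi}.\end{aligned}$$
The quantity being averaged is nonnegative and depends on at most $|K|+2r+2$ bits of $x$. For every $x$ it is therefore at most $4^{r+1}a\,e^{-g|K|}$. Summing over $h\le i-w-1$ with the chain rule gives
$$I_{\sigma^x}(\{1,\dots,i-w-1\}:i\mid B_i)\le\frac{4^{r+1}a}{1-e^{-g}}\,e^{-gw}\qquad\text{for every }x .$$

Extend each window $B_i\cup\{i\}$ by $r$ sites on both sides, to a window of $m\le w+2r+1$ sites. Use (C1) to estimate $J$ on these windows with error $\eta=2^{-(w+2r+2)}e^{-gw}$.

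Trace out the added outputs and take the block corresponding to the local bits of $x$. For the true state, this block is $2^{-m}$ times the marginal of $\sigma^x$ on $B_i\cup\{i\}$. Normalizing the estimated block gives a full-rank estimate of that marginal with error at most $2^{m+1}\eta\le e^{-gw}$. This holds for all $x$ simultaneously.

Apply Proposition 7 to each $\sigma^x$ with $v=gw$. For a suitable $w=O(\ln(2n/\varepsilon))$, the resulting states $\hat\sigma^x=\hat S\hat S^\dagger$ satisfy $\|\hat\sigma^x-\sigma^x\|_1\le\varepsilon$ for every $x$. The channel that measures $x$ and prepares $\hat\sigma^x$ is then within $\varepsilon$ of $\Lambda$ in diamond norm. By (C1), the number of records is polynomial. ∎
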